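# Tight Bounds for Learning Mallows Mixtures with Many Components and Heavy Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mixtures of $k$ Mallows models on $n$ items with a known common dispersion $\phi=1-\theta$. We prove that $k^{O(\log(2/\theta))}\varepsilon^{-2}\log n$ samples determine the mixing distribution to error $\varepsilon$. We also give an algorithm that finds the centers in time $k^{O(\log(2/\theta))}\mathrm{poly}(n,1/w)$, where $w$ is the smallest weight. These bounds hold for all $n$, $k$ and $\theta$ simultaneously, need no separation, and have the optimal exponent of $k$ up to an absolute constant.

## 1 Introduction

A ranking is often the easiest opinion to collect. Voters order candidates, diners order dishes, and viewers order films. The respondents rarely form a single group, and even members of one group disagree a little. The Mallows mixture is a standard model for such data. There are $k$ groups, each with a central ranking of $n$ items. The probability that a member reports a given ranking falls by a factor $\phi<1$ for every pair of items on which it contradicts the center [1].

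We would like to recover the centers and the sizes of the groups. This becomes harder when $k$ grows, and also when the signal $\theta=1-\phi$ shrinks. The two difficulties reinforce each other. With $k$ centers one can hide a parity of $\log_2 k$ comparisons, and each comparison is observed with a signal of about $\theta$. This example forces a sample size of order at least

$$Q:=k^{\log_2(2/\theta)}$$

raised to a constant power. The general upper bounds in the literature are much larger, and they treat $k$ as a constant.

We show that the parity example is the worst case, up to the constant in the exponent. Both the sample size and the running time are polynomial in $Q$, however $n$, $k$ and $\theta$ are related.

To measure the weight of one center, we reject the samples that come from distant centers by a filter. We cancel the nearby centers by a polynomial of degree $O(\log k)$ in their pairwise comparisons. The main task is to estimate a product of comparisons of the hidden center, after filtering, at a cost of only $\mathrm{poly}(1/\theta)$ per comparison.

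We do this by ridge regression inside windows of the observed ranking. The regression is affordable only if few items of those windows matter, whereas the filter may need to examine very many items. We therefore delete almost all items at random before the filter sees a sample. The filter still works, but it now depends on few items of the windows. Section 2 defines these estimators, Section 3 states the main results, and Section 4 contains the proofs.

### Related work

Awasthi, Blum, Sheffet and Vijayaraghavan [2] learned mixtures of two Mallows models. They asked for time $\mathrm{poly}(n,k)$, possibly under smoothing or non-degeneracy assumptions. For a known common dispersion, our bounds show that such a running time is possible in the worst case when $\theta$ is bounded below, and they determine how the exponent must grow otherwise.

Identifiability for a common dispersion follows from Zagier's determinant [3]. It was also proved by Chierichetti et al. [4], who gave an algorithm for well-separated centers. Liu and Moitra [5] gave a polynomial-time algorithm for constant $k$, allowing different unknown dispersions. For a common dispersion, they bounded the $\ell_1$ norm of a combination of $k$ components from below by $n^{-4k}(\theta/k)^{O(k^2)}$ times its largest coefficient. Theorem 4 replaces this factor by $k^{-O(\log(2/\theta))}$.

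The closest work is that of Mao and Wu [6], whose model is the same as ours. For constant $k$, they recover the centers from $\log n$ times a polynomial in $1/\theta$ and $1/w$ samples, where the degree depends on $k$. For fixed $n$ and $k$ and equal weights, they identify the order $\theta^{-2\lfloor\log_2k\rfloor-2}$ as $\theta\to0$. In that limit their exponent is more precise than ours, since our absolute constant is large. We follow them in inserting one item at a time and in using parities for the lower bound. De, O'Donnell and Servedio [7] obtain time $n^{O(\log k)}$ for other noise models on rankings.

The analogous problem for strings with independent noise is population recovery [8, 9]. The combination of a filter and an interpolating polynomial is due to Lovett and Zhang [10]. De, Saks and Tang [11] refined it to obtain polynomial time at constant noise. Both papers invert the noise exactly, one coordinate at a time, which relies on independence. Our deletion filter and window estimator replace that step.

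We also use three known properties of the Mallows model: its inversion counts are independent [12], its kernel is positive semidefinite [3, 13], and it is again a Mallows model inside a window with given contents [5].

## 2 Estimators

We first fix the model and the notation. Then we define the interpolating polynomial, the deletion filter and the window estimator.

### 2.1 Mallows mixture

A ranking $x$ is a bijection from $n\ge2$ items to the positions $1,\dots,n$. The Kendall distance $d(x,y)$ is the number of pairs of items that $x$ and $y$ order differently.

**Definition 1.** Let $\phi\in(0,1)$ and $\theta=1-\phi$. The Mallows model with center $x$ is the distribution $P_x(y)\propto\phi^{d(x,y)}$. For a real function $f$ on rankings, write $Pf=\sum_xf(x)P_x$. A $k$-mixture is a distribution $P\pi$, where $\pi$ is a probability distribution on at most $k$ rankings.

Throughout, $k\ge2$ and $\phi$ are known. Running time counts arithmetic operations.

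In this section we fix a *chain* $z=(z_1,\dots,z_\ell)$ of distinct items. Its $i$-th *pair* is $(z_i,z_{i+1})$. Define

$$b_i(x)=\mathbf 1\{x(z_i)>x(z_{i+1})\},\qquad b^U(x)=\prod_{i\in U}b_i(x).$$

Thus $x$ agrees with the chain exactly when $b(x)=0$. We also fix a set $\mathcal Z\subseteq\{0,1\}^{\ell-1}$ of at most $4k$ candidate values of $b$, with $0\in\mathcal Z$. We want a bounded statistic whose mean under $P_x$ is close to $\mathbf 1\{b(x)=0\}$ whenever $b(x)\in\mathcal Z$.

Let $m=\lceil\log_2(4k)\rceil$. Let $\beta\ge\beta_0/\theta$ be a power of two, where $\beta_0$ is a sufficiently large absolute constant. Set

$$R=\beta^9m,\quad \alpha=\beta^{-3},\quad s=100m,\quad \Lambda=\beta^2s,\quad H=\beta^{3s},\quad \eta=H^{-8}.$$

For the smallest allowed $\beta$, we have $H=Q^{O(1)}$. A vector of $\mathcal Z$ is *near* if it has at most $R$ ones, and *far* otherwise.

### 2.2 Interpolating polynomial

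**Definition 2.** Put $\rho=8\beta^9$ and $\lambda=(1-\rho^{-2})^{-2}-1$. For binary vectors $c,c'$, let

$$G(c,c')=\sum_{|U|\le2m}\lambda^{|U|}\prod_{i\in U}c_ic'_i .$$

The interpolating polynomial is $q=\sum_{c\text{ near}}\gamma_c\,G(c,\cdot)$, with $\gamma$ chosen so that $q(0)=1$ and $q(c)=0$ for every other near vector $c$. We write $q(b)=\sum_Uq_Ub^U$.

The size of the coefficients will depend on the ratio $R/m$ rather than on $R$. This avoids a term $\log\log k$ in the final exponent.

**Theorem 1.** *The vector $\gamma$ exists and is unique. The polynomial $q$ has at most $H$ monomials, and $\sum_U|q_U|\le\beta^{30m}$.*

### 2.3 Deletion filter

For each far vector $c$, choose a set $E_c$ of $R/2$ indices of the same parity on which $c_i=1$. The corresponding pairs are disjoint.

**Definition 3.** Given a ranking $y$, draw an independent set $A$ that retains each item independently with probability $\alpha$. The deletion filter $h(y,A)$ equals $1$ if

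$$\sum_{i\in E_c:\ z_i,z_{i+1}\in A}\bigl(2b_i(y)-1\bigr)<0\quad\text{for every far }c,$$

and equals $0$ otherwise.

From now on a *sample* is a pair $(y,A)$, with a fresh $A$ for each observed ranking. We write $\mathbb E_x$ for the expectation over $y\sim P_x$ and $A$, and we put $\bar h(x)=\mathbb E_xh$.

**Theorem 2.** *If $b(x)=0$, then $\bar h(x)\ge1-4ke^{-\beta m}$. If $b(x)$ is a far vector, then $\bar h(x)\le e^{-\beta m}$.*

### 2.4 Window estimator

At a near center, $\bar h(x)$ may take any value in $[0,1]$. For $q$ to cancel that center, every monomial must be estimated with the same factor $\bar h(x)$. Our target is therefore $b^U(x)\bar h(x)$.

Fix $U$ with $|U|\le2m$. Let $I$ be the set of items in its pairs, so that $|I|\le4m$. Given $A$, we call the items of $I\cup A$ *tagged*.

**Definition 4.** A *frame* $F$ is a possibly empty family of disjoint intervals of positions, called *windows*.

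- The *class* $\Gamma$ of $y$ in $F$ is the set of rankings obtained from $y$ by permuting items inside each window.
- The *picture* of $y$ in $F$ consists of $F$ and of the names and positions of the tagged items that lie in its windows.
- The frame is *admissible* for $(y,A)$ if its total length is at most $2\Lambda$, every window contains an item of $I$, and the windows together contain at most $s$ tagged items.

A sample *shows* the pictures of $y$ in all its admissible frames.

Given $A$, admissibility is the same for all members of a class, so we may speak of an admissible pair $(F,\Gamma)$. Let $\Omega$ be the set of pictures of the members of $\Gamma$. For $u,v\in\Omega$, take $y'\in\Gamma$ with picture $v$, and define

$$K(v,u)=P_{y'}(\text{the picture is }u\mid\Gamma).$$

We will show that $K(v,u)$ depends only on $v$ and $u$, and that $K$ is positive semidefinite.

The *span* of a pair in $y$ is the smallest interval containing the positions of its two items. For $V\subseteq U$, let $F_V(y)$ be the frame obtained from the spans of the pairs in $V$ by merging those that intersect. The quantity

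$$h(y,A)\,b^{U\setminus V}(y)\,\mathbf 1\{F_V(y)=F\}$$

depends on $y$ only through the positions of tagged items. On $\Gamma$ it is therefore a function of the picture $u$, which we denote by $g_V(\Gamma,u)$.

We only consider terms with $g_V(\Gamma,u)\ne0$. In such a term every pair of $V$ lies in a single window, so $b_i$ is a function on $\Omega$ for each $i\in V$. Put

$$r_{V,u}(v)=K(v,u)\prod_{i\in V}\bigl(b_i(v)-b_i(u)\bigr).$$

**Definition 5.** Let $\mathcal D_U$ be a set of at most $H^5$ pictures, called the *dictionary*. Let $\psi_{V,u}$ be the function on $\Omega$ that vanishes outside $\mathcal D_U$ and satisfies

$$K\psi_{V,u}+\eta^2\psi_{V,u}=r_{V,u}\quad\text{on }\mathcal D_U\cap\Omega. \tag{1}$$

The window estimator is

$$\Psi_U(y,A)=\sum_{F\text{ admissible}}\ \sum_{V\subseteq U}\ \sum_{u\in\mathcal D_U\cap\Omega}g_V(\Gamma,u)\,\psi_{V,u}(\text{picture of }y\text{ in }F),$$

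where $\Gamma$ and $\Omega$ are those of $y$ in $F$.

Equation (1) is a ridge regression that approximately undoes the noise inside the windows. The dictionary keeps this regression small. We measure what it misses by $M_U(x)$, the expected number of pictures outside $\mathcal D_U$ shown by a sample from $P_x$.

**Theorem 3.** *The window estimator has the following properties.*

*(a) We have $|\Psi_U|\le H^{15}$, and for every ranking $x$,*

$$\bigl|\mathbb E_x\Psi_U-b^U(x)\bar h(x)\bigr|\le\beta^{-40m}+H^{16}M_U(x).$$

*(b) A sample shows at most $H$ pictures. For each $x$ there is a set $\mathcal G_U(x)$ of at most $H^4$ pictures such that a sample from $P_x$ shows a picture outside $\mathcal G_U(x)$ with probability at most $H^{-96}$.*

*(c) The pictures shown by a sample, and the value of $\Psi_U$, can be computed in time $(nH)^{O(1)}$.*

## 3 Recovery

We now combine the three constructions. Choose a dictionary for each monomial of $q$, and set $\Psi=\sum_Uq_U\Psi_U$. Suppose that $b(x)\in\mathcal Z$. By Theorems 1 and 2, the number $q(b(x))\bar h(x)$ is within $\beta^{30m}e^{-\beta m}$ of $\mathbf 1\{b(x)=0\}$. Theorem 3 then gives

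$$|\Psi|\le H^{16},\qquad \bigl|\mathbb E_x\Psi-\mathbf 1\{b(x)=0\}\bigr|\le\beta^{-9m}+H^{17}\sum_UM_U(x), \tag{2}$$

where the sum is over the monomials of $q$. All our upper bounds follow from (2).

Below, $C$ is an absolute constant, $Q=k^{\log_2(2/\theta)}$, and $\varepsilon,\delta\in(0,1/4]$. The first result says that any $k$ Mallows models are far from linearly dependent, whatever the number of items.

**Theorem 4.** *Every real function $f$ supported on at most $k$ rankings satisfies*

$$\|Pf\|_1\ge Q^{-C}\|f\|_1 .$$

The next result bounds the sample complexity. It needs no assumption on the weights.

**Theorem 5.** *There is an estimator that takes $Q^C\varepsilon^{-2}\log(n/\delta)$ samples from any $k$-mixture $P\pi$ and returns a distribution $\hat\pi$ on at most $k$ rankings such that $\|\hat\pi-\pi\|_1\le\varepsilon$ with probability at least $1-\delta$.*

That estimator uses exhaustive search. Our efficient algorithm, like those of [2, 5, 6], assumes a lower bound on the weights. Some such bound is necessary for finding every center.

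**Theorem 6.** *Suppose that every nonzero weight of $\pi$ is at least a given $w>0$. There is an algorithm that, with probability at least $1-\delta$, finds all the centers exactly and each weight to within $\varepsilon$. It uses $(Q/(w\varepsilon))^C\log(n/\delta)$ samples and time $(nQ/(w\varepsilon))^C\log(1/\delta)$.*

Finally, we record the parity lower bound in a form that holds for all parameters.

**Theorem 7.** *Let $r=\lfloor\log_2k\rfloor$ and $n\ge2r+2$. Some nonzero $f$ supported on at most $k$ rankings has $\|Pf\|_1\le\theta^r\|f\|_1$. The task of Theorem 5 requires $\Omega(\varepsilon^{-2}\theta^{-2r})$ samples. Finding the centers requires $\Omega(\theta^{-2r-2})$ samples, even when the weights are equal.*

For $\phi\ge1/2$ we have $\theta^{-r}\ge Q^{1/4}$. Hence the dependence on $k$ and $\theta$ in Theorems 4–6 is optimal up to the value of $C$, which we have not optimized. For $\phi<1/2$ we have $Q\le k^2$, so the upper bounds are polynomial in $k$.

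## 4 Proof

### 4.1 Proof of Theorem 1

For a real function $f$ on a binary cube, let

$$B(f)=\sum_{c,c'}f(c)f(c')\,2^{-\|c-c'\|_1}.$$

We claim that $B(f)\ge\|f\|_2^2/t$ if $f$ has at most $t$ nonzero values. We use induction on the dimension, the case of dimension zero being trivial.

Split $f$ along the last coordinate into $f_0$ and $f_1$, with support sizes $t_0+t_1\le t$. If one of them vanishes, apply the induction hypothesis to the other. Otherwise, the induction hypothesis and Cauchy–Schwarz give

$$\begin{aligned}2B(f)&=B(f_0+f_1)+B(f_0)+B(f_1)\\&\ge\frac{\|f_0+f_1\|_2^2}{t}+\frac{\|f_0\|_2^2}{t_0}+\frac{\|f_1\|_2^2}{t_1}\\&\ge\frac{\|f_0+f_1\|_2^2+\|f_0-f_1\|_2^2}{t}=\frac{2\|f\|_2^2}{t}.\end{aligned}$$

This proves the claim.

Let $f_S$ be the marginal of $f$ on a set $S$ of coordinates. If $S$ keeps each coordinate independently with probability $\kappa$, then

$$\mathbb E\|f_S\|_2^2=\sum_{c,c'}f(c)f(c')(1-\kappa)^{\|c-c'\|_1}.$$

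The claim bounds this quantity for $\kappa=1/2$. Taking a marginal does not enlarge the support, so we may halve repeatedly. For $\kappa=2^{-j}$ and $t=2^m$, we obtain $\mathbb E\|f_S\|_2^2\ge\kappa^m\|f\|_2^2$.

Take $\kappa=\rho^{-2}$. Since

$$(1+\lambda)^{\langle c,c'\rangle}=(1-\kappa)^{-\|c\|_1}(1-\kappa)^{\|c-c'\|_1}(1-\kappa)^{-\|c'\|_1},$$

the matrix on the left, indexed by the near vectors, has smallest eigenvalue at least $\rho^{-2m}$. It differs from $G$ by the terms with $|U|>2m$, which form a positive semidefinite matrix. Using $\lambda\le2.5\rho^{-2}$ and $R=\rho m/8$, the trace of this difference is at most

$$2^m\sum_{j>2m}\Bigl(\frac{eR\lambda}{j}\Bigr)^j\le2^m\sum_{j>2m}(2\rho)^{-j}\le\frac{\rho^{-2m}}2 .$$

Thus $G$ has smallest eigenvalue at least $\rho^{-2m}/2$ on the near vectors. So $\gamma$ exists, is unique, and satisfies $\|\gamma\|_1\le2^{m/2+1}\rho^{2m}$. Since $\lambda R\le m/25$,

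$$\sum_U|q_U|\le\|\gamma\|_1(1+\lambda)^R\le\rho^{3m}\le\beta^{30m}.$$

Each monomial of $q$ lies in the support of a near vector. There are therefore at most $2^m(eR/(2m))^{2m}\le H$ monomials. ∎

### 4.2 Proof of Theorem 2

Fix a far vector $c$ and any ranking $x$. For $i\in E_c$, let $\xi_i=1$ if $b_i(y)\ne b_i(x)$, and let $\xi_i=-1$ otherwise.

Exchanging two items that $y$ orders contrary to $x$ lowers $d(x,y)$ by at least one. The pairs of $E_c$ are disjoint, so exchanging the items of pair $i$ leaves the other $\xi_j$ unchanged. Hence, conditionally on the other $\xi_j$, we have $\Pr(\xi_i=1)\le\phi/(1+\phi)$. The conditional mean of $\phi^{-\xi_i/2}$ is then at most

$$\frac{2\sqrt\phi}{1+\phi}\le1-\frac{\theta^2}{8}.$$

Let $S$ be the sum of the $\xi_i$ over the pairs retained by $A$. These pairs are retained independently with probability $\alpha^2$, so

$$\Pr(S\ge0)\le\mathbb E\,\phi^{-S/2}\le(1-\alpha^2\theta^2/8)^{R/2}\le e^{-\beta m}.$$

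If $b(x)=0$, the sum in Definition 3 equals $S$, and we take a union bound over $c$. If $b(x)=c$, it equals $-S$, so acceptance requires $S>0$. ∎

### 4.3 Proof of Theorem 3

We divide the proof into six steps.

**i) Displacements.** The *displacement* of a set of items is the sum of $|y(a)-x(a)|$ over its members $a$. Let $\Gamma$ be a class in any frame, let $x\in\Gamma$, and draw $y$ from $P_x(\cdot\mid\Gamma)$. A single window of length $n$ gives the unconditioned model. We claim that for any fixed set of at most $s$ items,

$$\Pr(\text{displacement}>\Lambda)\le2^{s+1}e^{-\theta\Lambda/4}\le H^{-100}. \tag{3}$$

The same bound holds for the items that occupy any fixed set of at most $s$ positions in $y$.

Name the items so that $x$ is the identity, and set

$$N_a=\#\{a'>a:y(a')<y(a)\},\qquad N'_a=\#\{a'<a:y(a')>y(a)\}.$$

The map $y\mapsto(N_a)_a$ is a bijection from $\Gamma$ onto a product of integer intervals starting at zero, and $d(x,y)=\sum_aN_a$. So the $N_a$ are independent truncated geometric variables, with $\mathbb E\,\phi^{-N_a/2}\le1+\sqrt\phi\le2$. A sum of at most $s$ of them exceeds $\Lambda/2$ with probability at most $2^s\phi^{\Lambda/4}$.

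The same is true of the $N'_a$. Since $y(a)-a=N_a-N'_a$, this proves the first inequality of (3). The second follows from $\theta\Lambda/4\ge\beta s$. The statement about positions holds because $y^{-1}$ has the same law as $y$.

**ii) Counting.** The number of integer vectors of length $s$ and $\ell_1$ norm at most $2\Lambda$ is at most

$$2^s\binom{2\Lambda+s}{s}\le(6e\beta^2)^s\le H. \tag{4}$$

Fix the positions of the items of $I$. Consider a frame of total length at most $2\Lambda$ in which every window contains one of these positions. For the first item of $I$ in each window, record how far the window extends to the left (counting the item) and to the right. Record zeros for the other items of $I$. This encodes the frame by a vector counted in (4). In particular, a sample has at most $H$ admissible frames.

Now fix $x$. Consider the triples consisting of

- positions for $I$ with displacement at most $\Lambda$,
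- a frame as above for these positions,
- a set of at most $s$ positions inside that frame.

The last set can be encoded by its successive gaps in the list of positions of the frame. So there are at most $H^3$ triples.

Call $y$ *regular* if $I$ has displacement at most $\Lambda$ and, for every triple, the items occupying its set of positions also have displacement at most $\Lambda$. By (3), $y\sim P_x$ fails to be regular with probability at most $(1+H^3)H^{-100}\le H^{-96}$.

For any $A$, a picture shown by a regular $y$ is determined by a triple and by the signed displacements of the items at its positions. By (4) there are at most $H^4$ such pictures. They form $\mathcal G_U(x)$, which proves (b).

**iii) The kernel.** Fix $A$ and an admissible pair $(F,\Gamma)$. For any ranking $x$, let $x^\Gamma$ be the member of $\Gamma$ whose windows are sorted according to $x$. Two items that do not share a window have the same order in all members of $\Gamma$. Hence $d(x,y)=d(x,x^\Gamma)+d(x^\Gamma,y)$ for $y\in\Gamma$, and

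$$P_x(y\mid\Gamma)=T(x^\Gamma,y),\qquad T(y',y):=\phi^{d(y',y)}/Z_F, \tag{5}$$

where $Z_F$ depends only on the lengths of the windows.

Renaming the untagged items within each window preserves $T$. These renamings act transitively on the members of $\Gamma$ with a given picture, and all pictures of $\Omega$ have equally many members. Also, $T$ does not depend on the items outside the windows. It follows that $K(v,u)$ depends only on $v$ and $u$, and that $K$ is symmetric and stochastic.

The matrix $Z_FT$ is an entrywise product over pairs of items. The factor of a pair equals $1$ if $y$ and $y'$ agree on it, and $\phi$ otherwise. Each factor is positive semidefinite, so $T\succeq0$ by the Schur product theorem.

Let $\chi$ be the indicator of one orientation of one pair. The factor of that pair equals

$$(1-\phi^2)\chi(y)\chi(y')+\phi^{\chi(y)}\phi^{\chi(y')}.$$

The second term is positive semidefinite. Multiplying by the other factors and using $1-\phi^2\ge\theta$, we obtain

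$$\langle\chi f,T\chi f\rangle\le\theta^{-1}\langle f,Tf\rangle\quad\text{for every function }f\text{ on }\Gamma.$$

On functions of the picture, the quadratic form of $T$ is a fixed positive multiple of that of $K$. Thus $K\succeq0$. Moreover, if $\chi$ prescribes the orientations of at most $2m$ pairs of tagged items, iteration gives

$$\langle\chi f,K\chi f\rangle\le\beta^{2m}\langle f,Kf\rangle\quad\text{for every function }f\text{ on }\Omega. \tag{6}$$

The eigenvalues of $K$ lie in $[0,1]$, so $K\succeq K^2$. By (3) and (4), the row $K(v,\cdot)$ puts mass at least $1/2$ on at most $H$ pictures. Therefore

$$K(v,v)\ge\sum_uK(v,u)^2\ge\frac1{4H}. \tag{7}$$

**iv) The regression.** Write $\psi=\psi_{V,u}$ and $r=r_{V,u}$. Up to a global sign, $r(v)=\chi(v)K(v,u)$, where $\chi(v)$ indicates that $v$ disagrees with $u$ on every pair of $V$. We use (1), then Cauchy–Schwarz for the form $K$, and then (6):

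$$\begin{aligned}\langle\psi,K\psi\rangle+\eta^2\|\psi\|_2^2=\langle\psi,r\rangle&\le\langle\chi\psi,K\chi\psi\rangle^{1/2}K(u,u)^{1/2}\\&\le\beta^m\langle\psi,K\psi\rangle^{1/2}\le\langle\psi,K\psi\rangle+\beta^{2m}.\end{aligned}$$

Hence $\|\psi\|_\infty\le\beta^m/\eta$. This gives $|\Psi_U|\le H\cdot4^m\cdot H^5\cdot\beta^m/\eta\le H^{15}$.

By (1), and because $K$ is stochastic and $|r|\le1$, it also gives

$$|(K\psi)(v)-r(v)|\le\begin{cases}\eta\beta^m&\text{if }v\in\mathcal D_U,\\2\beta^m/\eta&\text{if }v\notin\mathcal D_U.\end{cases} \tag{8}$$

**v) The bias.** Write $b_i(x)=b_i(y)+(b_i(x)-b_i(y))$ and expand:

$$b^U(x)h(y,A)=\sum_{V\subseteq U}h(y,A)\,b^{U\setminus V}(y)\prod_{i\in V}\bigl(b_i(x)-b_i(y)\bigr). \tag{9}$$

The mean of the left side is $b^U(x)\bar h(x)$. There are at most $4^m$ terms on the right, each of absolute value at most one.

The term of $V$ vanishes unless $x$ and $y$ disagree on every pair of $V$. If $x(a)<x(a')$ and $y(a)>y(a')$, the span of this pair has length

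$$y(a)-y(a')+1\le|y(a)-x(a)|+|y(a')-x(a')|.$$

Every item belongs to at most two pairs. So in a nonzero term, the length of $F_V(y)$ is at most twice the displacement of $I$.

Next, $A$ is independent of $y$. If $F_V(y)$ has length at most $2\Lambda$, it contains at least $s/2$ items of $A$ with probability at most

$$\binom{2\Lambda}{s/2}\alpha^{s/2}\le(4e/\beta)^{50m}.$$

Otherwise it is admissible, since $|I|\le s/2$. Thus, by (3), discarding the terms of (9) in which $F_V(y)$ is not admissible changes the mean by at most

$$4^m\bigl(H^{-100}+(4e/\beta)^{50m}\bigr)\le\beta^{-45m}.$$

Group the remaining terms by their frame and class. Let $v$ denote the picture of $x^\Gamma$. In these terms $b_i(x)=b_i(v)$ for $i\in V$. By (5), their mean is

$$\mathbb E_A\sum_{(F,\Gamma)}P_x(\Gamma)\sum_V\sum_{u\in\Omega}g_V(\Gamma,u)\,r_{V,u}(v), \tag{10}$$

where $(F,\Gamma)$ ranges over the admissible pairs. In the same way,

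$$\mathbb E_x\Psi_U=\mathbb E_A\sum_{(F,\Gamma)}P_x(\Gamma)\sum_V\sum_{u\in\mathcal D_U\cap\Omega}g_V(\Gamma,u)\,(K\psi_{V,u})(v). \tag{11}$$

By step ii), $\sum_{(F,\Gamma)}P_x(\Gamma)\le H$. By the definition of $M_U$ and by (7),

$$M_U(x)=\mathbb E_A\sum_{(F,\Gamma)}P_x(\Gamma)\sum_{u\notin\mathcal D_U}K(v,u)\ \ge\ \frac1{4H}\,\mathbb E_A\sum_{(F,\Gamma)}P_x(\Gamma)\mathbf 1\{v\notin\mathcal D_U\}.$$

The difference between (10) and (11) has three parts.

- The terms of (10) with $u\notin\mathcal D_U$ contribute at most $4^mM_U(x)$, because $|r_{V,u}(v)|\le K(v,u)$.
- The terms with $u,v\in\mathcal D_U$ contribute at most $H\cdot4^m\cdot H^5\cdot\eta\beta^m\le H^{-1}$, by (8).
- The terms with $u\in\mathcal D_U$ and $v\notin\mathcal D_U$ contribute at most $4HM_U(x)\cdot4^m\cdot H^5\cdot2\beta^m/\eta\le H^{15}M_U(x)$, again by (8).

Adding these to $\beta^{-45m}$ proves (a).

**vi) Computation.** The encoding in step ii) lets us list the admissible frames. Each system (1) has at most $H^5$ unknowns. It remains to compute an entry $K(v,u)$, which is a product over the windows.

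Generate a window from left to right. At each step, the remaining item of rank $j+1$ in the center is chosen with probability proportional to $\phi^j$. As the state, keep the list of remaining items in their central order, with untagged items replaced by blanks.

Along paths that agree with $u$ so far, the remaining tagged items and their relative order are fixed. The state is thus determined by their places in the list. By (4) there are at most $H$ states per step, so dynamic programming computes $K(v,u)$ in time $(nH)^{O(1)}$. This proves (c). ∎

### 4.4 Proof of Theorem 4

Let $x^*$ maximize $|f|$, and let $z$ list all the items in the order of $x^*$. Take $\mathcal Z=\{b(x):f(x)\ne0\}$ and the smallest allowed $\beta$. Let $\mathcal D_U$ be the union of the sets $\mathcal G_U(x)$ over the support of $f$. Its size is at most $kH^4\le H^5$.

By Theorem 3(b), $M_U(x)\le H^{-95}$ on the support of $f$. So the error in (2) is at most $1/(2k)$ there. It follows that

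$$\Bigl|\sum_xf(x)\,\mathbb E_x\Psi\Bigr|\ge\frac{|f(x^*)|}2\ge\frac{\|f\|_1}{2k}. \tag{12}$$

The left side is at most $H^{16}\|Pf\|_1$, and $2kH^{16}=Q^{O(1)}$. ∎

### 4.5 Proof of Theorem 5

Apply the preceding construction with $2k$ in place of $k$. Let $\mathcal T$ be the family of all functions $y\mapsto\mathbb E_A\Psi(y,A)$ that arise as $f$ varies.

Such a function is determined by the ordered pairs in the support of each near vector, the ordered pairs in each $E_c$, and the dictionaries. These data consist of $H^{O(1)}$ integers between $0$ and $n$. Hence $\log|\mathcal T|\le H^{O(1)}\log n$.

The functions of $\mathcal T$ are bounded by $H^{16}$. By Hoeffding's inequality and a union bound, $H^{O(1)}\varepsilon^{-2}\log(n/\delta)$ samples estimate all their means to within $\varepsilon/(8k)$, with probability at least $1-\delta$.

Return any $\hat\pi$ on at most $k$ rankings whose means under $P\hat\pi$ match the estimates to this accuracy. On the good event $\pi$ qualifies, so $\hat\pi$ exists. Applying (12) to $f=\hat\pi-\pi$ gives $\|f\|_1/(4k)\le\varepsilon/(4k)$. ∎

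### 4.6 Proof of Theorem 6

Put $\varepsilon'=\min(\varepsilon,w/3)$. Let $\beta$ be the smallest power of two that is at least $\beta_0\max(1/\theta,(1/\varepsilon')^{1/m})$. Then $H=(Q/\varepsilon')^{O(1)}$.

**i) The weight of a chain.** Suppose that we are given a chain $z$ and a set $\mathcal Z$ that contains $b(x)$ for every center $x$. We estimate $\pi\{x:b(x)=0\}$.

Compute $q$ and draw $N=H^{30}$ training samples. For each monomial $U$, let $\mathcal D_U$ consist of all the pictures that these samples show. Return zero if some dictionary has more than $H^5$ members.

Let $\mathcal G_U$ be the union of the sets $\mathcal G_U(x)$ over the centers. By Theorem 3(b), we have $\mathcal D_U\subseteq\mathcal G_U$ for all $U$, except with probability $NH\cdot H^{-96}$. In that case no dictionary is too large.

For a fixed $U$, let $p_u$ be the probability that a sample from the mixture shows the picture $u$. Taking the expectation over the training samples,

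$$\mathbb E\sum_x\pi(x)M_U(x)=\sum_up_u(1-p_u)^N\le\frac{|\mathcal G_U|}{N}+\sum_{u\notin\mathcal G_U}p_u\le H^{-25}+H^{-95}.$$

By Markov's inequality, $\sum_U\sum_x\pi(x)M_U(x)\le H^{-18}$ except with probability $2H^{-6}$. Then (2) shows that the mean of $\Psi$ under the mixture is within $\beta^{-9m}+H^{-1}$ of the desired weight.

Average $\Psi$ over $H^{40}$ fresh samples. By Chebyshev's inequality, the average is within $H^{-1}$ of its mean, except with probability $H^{-6}$. Altogether, the error is at most $\varepsilon'$ with probability at least $9/10$. The median of $O(\log(kn/\delta))$ independent repetitions fails with probability at most $\delta/(kn^2)$.

**ii) Insertion.** Let $L_j$ be the set of orders that the centers induce on the items $1,\dots,j$. The set $L_1$ is known. Given $L_j$, form every chain $z$ obtained by inserting item $j+1$ into one of its members.

At most two pairs of such a chain involve item $j+1$. For a center $x$, all the other coordinates of $b(x)$ are determined by its order in $L_j$. Trying all values of the two remaining coordinates gives a set $\mathcal Z$ of at most $4k$ vectors. It contains $0$, and it contains $b(x)$ for every center.

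Estimate the weight of each chain by step i), and keep the chains whose estimate exceeds $w/2$. Each true weight is either zero or at least $w$. So the chains kept are exactly $L_{j+1}$. The last stage yields the centers and their weights.

There are at most $kn^2$ estimates. As long as the earlier answers are correct, the chains and candidate sets are determined by $\pi$. We may therefore use the same samples for all estimates and take a union bound over this fixed collection. The running time follows from Theorems 1 and 3(c). ∎

### 4.7 Proof of Theorem 7

Let $t\le n/2$. For $\sigma\in\{0,1\}^t$, obtain $x^\sigma$ from the identity by exchanging items $2i-1$ and $2i$ whenever $\sigma_i=1$. Let $Y_i$ indicate that $y$ puts item $2i$ before item $2i-1$. Then

$$d(x^\sigma,y)=d_0(y)+\|Y-\sigma\|_1,$$

where $d_0$ counts the disagreements on all other pairs. The function $d_0$ does not depend on $\sigma$, and it is unchanged when items $2i-1$ and $2i$ are exchanged in $y$.

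So $Y$ is a copy of $\sigma$ whose bits are flipped independently with probability $\phi/(1+\phi)$. The rest of $y$ is independent of $Y$, and its law does not depend on $\sigma$.

For $|\tau|\le1$, let $\pi_\tau(x^\sigma)=2^{-t}\bigl(1+\tau(-1)^{\|\sigma\|_1}\bigr)$. Put $\mu=\theta/(1+\phi)\le\theta$. Under $P\pi_\tau$, the law of $Y$ is

$$2^{-t}\bigl(1+\tau\mu^t(-1)^{\|Y\|_1}\bigr).$$

With $t=r$ and $f=\pi_1-\pi_{-1}$, this gives $\|Pf\|_1=\mu^r\|f\|_1$, which is the first claim.

The squared Hellinger distance between $P\pi_\tau$ and $P\pi_{-\tau}$ is $1-\sqrt{1-\tau^2\mu^{2t}}\le\tau^2\theta^{2t}$. Distinguishing them therefore takes $\Omega(\tau^{-2}\theta^{-2t})$ samples.

For the second claim, take $t=r$ and $\tau=2\varepsilon$, so that $\|\pi_\tau-\pi_{-\tau}\|_1=4\varepsilon$. For the third, take $t=r+1$ and $\tau=1$. The two mixing distributions are then uniform on disjoint sets of $2^r\le k$ rankings. ∎
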